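\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\ttrue}{\mathtt{tt}}
\newcommand{\ffalse}{\mathtt{ff}}
\newcommand{\conc}{\,;}
\newcommand{\dia}[1]{\langle #1\rangle\,}
\newcommand{\bx}[1]{[#1]\,}
\newcommand{\rdia}[1]{\langle\cdot #1\cdot\rangle\,}
\newcommand{\rbx}[1]{[\cdot #1\cdot]\,}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Some}{\mathrm{Some}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\aut}{\mathfrak{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\fm}[1]{\mathit{#1}}
\newcommand{\lt}[1]{\matht{#1}}
\newcommand{\matht}[1]{\mathtt{#1}}

\title{Eliminating Tests from Linear Dynamic Logic\\ Costs Exactly Two Exponentials}
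\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The temporal operators of Linear Dynamic Logic (LDL) are guarded by regular expressions, and these may contain formulas as tests.
Tests do not add expressive power, but the known translation of robust LDL into test-free LDL is triply exponential, and lower bounds were left open.

We show that the optimal blow-up is $2^{2^{\Theta(n)}}$, where subformulas are shared and guards are written out.
The lower bound holds already for LTL formulas.
For LDL formulas, it holds even if the target is first-order logic with regular expressions as predicates.
As a consequence, some deterministic automata with $n$ states need regular expressions of length $2^{n^{\Omega(1)}}$, even if complement and intersection may be used freely outside the scope of stars.
In contrast, robustness can be removed with a polynomial blow-up and without introducing tests.
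\end{abstract}

\section{Introduction}

Linear Temporal Logic (LTL)~\cite{Pnueli} cannot express all $\omega$-regular properties, and the usual remedy is to add regular expressions.
There are two ways of doing so.
In the first, regular expressions describe finite words, and a temporal logic is built on top of them.
This is the design of the Property Specification Language~\cite{PSL}.
In the second, formulas may also occur inside of expressions, where they test the future of the trace.
This is the design of Linear Dynamic Logic (LDL)~\cite{DV,Vardi}.

Over branching structures, tests increase the expressiveness of dynamic logic~\cite{BP}.
Over traces they do not, so their value is a matter of succinctness.
Neider, Weinert, and Zimmermann~\cite{NWZ} met this issue when they equipped LDL with the five-valued semantics of robust LTL~\cite{TN}.
They translate the resulting logic, rLDL, into test-free LDL at a triply-exponential cost, and they ask for non-trivial lower bounds on translating rLDL into LDL.
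They also point out that no efficient reduction from rLDL to LDL is known.
Weinert and Zimmermann~\cite{WZ} raise a similar question about removing tests from a logic with pushdown automata as guards.

For a single regular expression, strong lower bounds are available.
Ehrenfeucht and Zeiger~\cite{EZ} proved that converting automata into expressions is exponential.
Gelade and Neven~\cite{GN} and Gruber and Holzer~\cite{GH} obtained such bounds over fixed alphabets, as well as doubly-exponential bounds for complementing an expression.
However, these results do not apply to formulas.
A language obtained by complementing a short expression has a short test-free definition, since the logic has negation.
A lower bound for formulas has to defeat many expressions at once, however their answers are combined.

\subsubsection*{Our Contributions}

We determine the cost of eliminating tests up to a constant factor in the top exponent.
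Throughout, equal subformulas are counted once, while guards are written out as expressions.

In Section~\ref{sec-upper}, we prove two upper bounds.
First, rLDL translates into LDL in polynomial time, and test-free formulas stay test-free (Theorem~\ref{thm-robust}).
Second, every rLDL formula of size $n$ translates into a test-free LDL formula of size $2^{2^{\bigo(n)}}$ (Theorem~\ref{thm-upper}).
This saves one exponential over~\cite{NWZ}.

Our main results are the matching lower bounds in Section~\ref{sec-lower}.
\begin{itemize}
\item There are LTL formulas of size $n$ whose test-free equivalents, in LDL or in rLDL, have size $2^{2^{\Omega(n)}}$ (Theorem~\ref{thm-ltl}).
\item There are LDL formulas of size $n$ that need regular expressions of total length $2^{2^{\Omega(n)}}$ even in first-order logic with regular expressions as predicates (Theorem~\ref{thm-fo}). The size of the first-order part is irrelevant. Thus, adding until, past operators, or any other first-order definable operators does not make up for the loss of tests.
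\item Over a fixed alphabet, there are deterministic finite automata with $n$ states that need expressions of length $2^{n^{\Omega(1)}}$, even if complement and intersection may be used anywhere outside the scope of stars (Corollary~\ref{cor-dfa}).
\end{itemize}

All three follow from one construction, presented in Section~\ref{sec-fool}, which amplifies a lower bound for one expression into a lower bound for a set of expressions.
We attach to every symbol of a word a certificate that is hard to check, and we ignore symbols with wrong certificates.
A single run of a short expression cannot tell which symbols count, although several runs together may.
We then show that such cooperation is expensive: in a strongly connected automaton, each further fact that is remembered in this way halves the number of runs that can be kept apart.

\section{Preliminaries}
\label{sec-prel}

We fix a finite set $P$ of at least four atomic propositions and let $\Sigma = 2^P$.
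A trace is a word $w \in \Sigma^\omega$.
We write $w[i,j)$ for $w(i)\cdots w(j-1)$ and $w[j,\infty)$ for the suffix starting at $j$.

\subsection{Linear Dynamic Logic}

Formulas and guards of LDL are given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \varphi\to\varphi \mid \dia{r}\varphi \mid \bx{r}\varphi,
\qquad
r ::= \phi \mid \varphi? \mid r+r \mid r\conc r \mid r^*,
\]
where $p \in P$ and $\phi$ is propositional.
The guard $\phi$ consumes one letter satisfying $\phi$.
The test $\varphi?$ consumes nothing and requires the current suffix to satisfy $\varphi$.
A position $j$ is an $r$-match if $r$ can lead from position $0$ to position $j$.
The formula $\dia{r}\varphi$ holds on $w$ if $w[j,\infty)$ satisfies $\varphi$ for some $r$-match $j$, and $\bx{r}\varphi$ is its dual.
A \emph{regular expression} is a guard without tests.
The expressions $\ffalse$ and $\ffalse^*$ denote the empty language and the empty word.

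The \emph{length} $|r|$ of a guard is the number of nodes of its syntax tree, where tests and propositional formulas are leaves.
The \emph{size} of a formula is the number of its distinct subformulas, including those in tests, plus the length of the guard of each distinct modal subformula.
LTL formulas are measured by their number of distinct subformulas.
They embed into LDL with a linear blow-up via $\X\varphi = \dia{\ttrue}\varphi$ and $\varphi\U\psi = \dia{(\varphi?\conc\ttrue)^*}\psi$.

\subsection{Robust Linear Dynamic Logic}
\label{subsec-rldl}

The logic rLDL~\cite{NWZ} has the same syntax, with the modalities written $\rdia{r}$ and $\rbx{r}$.
A formula has a value $V(w,\varphi)$ in $0000 \prec 0001 \prec 0011 \prec 0111 \prec 1111$.
Propositions have value $1111$ or $0000$, conjunction is minimum, and disjunction is maximum.
Negation maps $1111$ to $0000$ and all other values to $1111$.
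An implication has value $1111$ if the value of its premise is at most that of its conclusion, and otherwise it has the value of its conclusion.

Let $\psi_i$ be the property that the $i$-th bit of the value of $\psi$ is $1$.
For a property $\gamma$ of traces, $\Some_i(r,\gamma)$ says that $\gamma$ holds at some $r$-match, and $\Inf_i(r,\gamma)$ says that it holds at infinitely many.
Here, each test $\theta?$ in $r$ is read as $\theta_i$.
The $i$-th bit of $\rdia{r}\psi$ is $\Some_i(r,\psi_i)$.
The $i$-th bit of $\rbx{r}\psi$ is $b_1\vee\dots\vee b_i$, where the case distinctions of~\cite{NWZ} amount to
\begin{align*}
b_1 &= \neg\Some_1(r,\neg\psi_1),\\
b_2 &= \neg\Some_2(r,\neg\psi_2) \vee \bigl(\Inf_2(r,\ttrue)\wedge\neg\Inf_2(r,\neg\psi_2)\bigr),\\
b_3 &= \neg\Some_3(r,\ttrue) \vee \Inf_3(r,\psi_3) \vee \bigl(\neg\Inf_3(r,\ttrue)\wedge\Some_3(r,\psi_3)\bigr),\\
b_4 &= \neg\Some_4(r,\ttrue) \vee \Some_4(r,\psi_4).
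\end{align*}
An LDL formula \emph{captures} $(\varphi,\beta)$ if it holds exactly on the traces $w$ with $V(w,\varphi)\succeq\beta$.
For $\beta\neq 0000$, this means that it expresses one of the four bits of $\varphi$.
If we eliminate the implications from an LDL formula and dot its modalities, then the first bit of the result is the classical truth value.
So LDL embeds into rLDL with a linear blow-up.

\subsection{Automata and Relations}

Let $\aut_r$ be the Thompson automaton of a guard $r$.
Every subexpression has an entry and an exit state, and paths enter and leave it only through these.
There are at most $2|r|$ states.
Edges are labeled by $\varepsilon$, by tests, or by propositional formulas, and only the last kind consumes a letter.

\begin{lemma}
\label{lem-paths}
For all states $p,q$ of $\aut_r$, one can compute in polynomial time a guard $r_{p,q}$ of length $\bigo(|r|^3)$ that describes the paths from $p$ to $q$. All its tests occur in $r$.
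\end{lemma}

\begin{proof}
We describe the paths inside a subexpression $t$ by induction on $t$.
First consider the paths $\fm{in}(t,q)$ from the entry of $t$ to $q$ and the paths $\fm{out}(p,t)$ from $p$ to the exit of $t$.
Passing from a child of $t$ to $t$ adds at most one factor, namely the other child, or $t$ itself if $t$ is a star.
So these guards have length $\bigo(|r|^2)$.
If $p$ and $q$ lie in different children, then the only non-empty case is $t=t_0\conc t_1$, where we take $\fm{out}(p,t_0)\conc\fm{in}(t_1,q)$.
If they lie in the same child $t_0$, then new paths arise only for $t=t_0^*$, where we add the summand $\fm{out}(p,t_0)\conc t\conc\fm{in}(t_0,q)$.
There are at most $|r|$ summands.
\end{proof}

Let $\R$ be a finite set of regular expressions.
For $x\in\Sigma^*$, let $M(x)$ be the set of pairs of states that are joined by a path reading $x$ in the disjoint union of the automata $\aut_r$ with $r\in\R$.
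Composing relations from left to right, we have $M(xy)=M(x)M(y)$.
If $M(x)\subseteq M(x')$, then replacing a factor $x$ by $x'$ preserves being matched by any $r\in\R$.

We use two standard facts.
If $f$ is an idempotent in the minimal ideal of a finite semigroup $T$, then $fTf$ is a group with identity $f$.
And if $f$ is an idempotent relation on a finite set, then
\begin{equation}
\label{eq-loop}
(p,q)\in f \quad\text{implies}\quad (p,s),(s,s),(s,q)\in f \text{ for some } s,
\end{equation}
because a long $f$-path from $p$ to $q$ repeats an inner element.

\section{Upper Bounds}
\label{sec-upper}

A translation from rLDL into test-free LDL has to remove both robustness and tests.
We consider the two tasks in turn.

\subsection{Removing Robustness}

The obstacle here is to express that a guard has infinitely many matches.
We repeatedly peel off parts of the run graph that cannot contribute infinitely many matches, in the spirit of the ranks of Kupferman and Vardi~\cite{KV01}.
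What remains is closed under predecessors, so it suffices to inspect the last vertex of a path.
For this reason, no new tests are needed.

\begin{theorem}
\label{thm-robust}
Given an rLDL formula $\varphi$ and a truth value $\beta$, one can compute in polynomial time an LDL formula, with shared subformulas, that captures $(\varphi,\beta)$.
It is test-free if $\varphi$ is.
\end{theorem}

\begin{proof}
We translate the four bits of every subformula bottom-up, including those in tests.
By Section~\ref{subsec-rldl}, it suffices to express, for an LDL guard $r$ and an LDL formula $\gamma$, that $\gamma$ holds at infinitely many $r$-matches.

Let $\aut_r$ have $s$ states, with initial state $\iota$ and final state $o$.
Let $r^+_{p,q}$ be the sum of the guards $r_{p,p'}\conc\phi\conc r_{q',q}$ over all consuming edges $(p',\phi,q')$.
Define
\begin{align*}
U_0(p) &= \dia{r_{p,o}}\gamma, &
U_{j+1}(p) &= \bigvee\nolimits_q \dia{r^+_{p,q}}(\mu_j\wedge U_j(q)),\\
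\mu_0 &= \ttrue, &
\mu_{j+1} &= \mu_j\wedge\bigvee\nolimits_p \bigl(U_j(p)\wedge\neg U_{j+1}(p)\bigr).
\end{align*}
A \emph{vertex} is a pair of a state $p$ and a position, and it satisfies $U_j$ if $U_j(p)$ holds at that position.
The vertices satisfying $U_j$ are closed under predecessors, so $U_{j+1}(p)$ implies $U_j(p)$.
By induction, wherever $\mu_j$ holds, at least $j$ states violate $U_j$.
Hence, $\mu_{s+1}$ never holds.
We claim that the following formula is as required:
\[
\bigvee_{j=0}^{s}\bigvee_q \dia{r_{\iota,q}}\bigl(\mu_j\wedge U_j(q)\wedge\bx{\ttrue^*}\neg\mu_{j+1}\bigr).
\]

A vertex satisfying the inner conjunction satisfies $U_{j+1}$, since $\mu_{j+1}$ fails there.
It therefore reaches a strictly later vertex satisfying the inner conjunction for the same $j$.
Iterating, we reach arbitrarily late vertices satisfying $U_0$.
So $\gamma$ holds at infinitely many matches.

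Conversely, call a vertex \emph{rich} if it reaches $o$ at infinitely many positions satisfying $\gamma$, and suppose that the initial vertex is rich.
By the pigeonhole principle, a rich vertex reaches a rich vertex at every later position.
Let $j\le s$ be least such that $\mu_{j+1}$ holds only finitely often.
As $\mu_0,\dots,\mu_j$ hold infinitely often, induction shows that all rich vertices satisfy $U_0,\dots,U_j$.
A reachable rich vertex at a sufficiently late position satisfying $\mu_j$ witnesses the formula.

We have added polynomially many subformulas, and their guards have polynomial length by Lemma~\ref{lem-paths}.
\end{proof}

\subsection{Removing Tests}

The truth values of formulas evolve deterministically from right to left, a familiar property of tableaux and of prophetic automata~\cite{CM}.
Thus, a guard may guess the outcomes of all its tests, provided that the guess at its last position is verified.

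\begin{theorem}
\label{thm-upper}
Given an rLDL formula $\varphi$ of size $n$ and a truth value $\beta$, one can compute a test-free LDL formula of size $2^{2^{\bigo(n)}}$ that captures $(\varphi,\beta)$.
\end{theorem}

\begin{proof}
List the subformulas as $\chi_1,\chi_2,\dots$, each after its own proper subformulas.
The \emph{observations} of $\chi_\ell$ include its four bits.
If $\chi_\ell$ is modal with guard $r$ and argument $\psi$, they also include $\Some_i(r_{p,o},\gamma)$ and $\Inf_i(r_{p,o},\gamma)$ for all $i$, all states $p$ of $\aut_r$, and all $\gamma\in\set{\ttrue,\psi_i,\neg\psi_i}$.
Again, $o$ is the final state.
The \emph{$\ell$-type} of a trace lists the truth values of the observations of $\chi_1,\dots,\chi_\ell$.
It has $\bigo(n)$ bits.

The $\ell$-type of $aw$ is a computable function $\delta_\ell(a,\tau)$ of the letter $a$ and the $\ell$-type $\tau$ of $w$.
Indeed, by induction we know the values of all tests and of $\gamma$ at the first position.
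So we know which states are reachable from $p$ without consuming a letter, and which states $q$ are reachable by then consuming $a$.
The observation $\Inf_i(r_{p,o},\gamma)$ holds on $aw$ if and only if $\Inf_i(r_{q,o},\gamma)$ holds on $w$ for some such $q$.
The same applies to $\Some_i$, with the additional possibility of a match at position $0$.
The bits of $\chi_\ell$ are determined by $a$ and the observations obtained so far.

We now construct test-free formulas for all observations by induction on $\ell$.
Only the modal case needs attention.
For every possible $(\ell-1)$-type $\tau$, we already have a test-free formula $\theta_\tau$ defining it.
Fix $i$ and $\gamma$, and consider the finite automaton with states $(Y,\tau)$, where $Y$ is a set of states of $\aut_r$.
It moves from $(Y,\tau)$ to $(Y',\tau')$ on the letter $a$ if $\tau=\delta_{\ell-1}(a,\tau')$ and $Y'$ is the set of states reached from $Y$ by non-consuming edges enabled under $\tau$, followed by an edge consuming $a$.
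Let $g_{p,Y,\tau}$ be a regular expression for the words leading from some state $(\set{p},\tau_0)$ to $(Y,\tau)$.

Suppose that $w[0,j)$ matches $g_{p,Y,\tau}$ and that $w[j,\infty)$ satisfies $\theta_\tau$.
By backward induction, all types on the run are the true ones.
Hence, $Y$ is the true set of states reached from $p$ right after consuming $j$ letters.
Conversely, the true sets and types form a run.
Therefore,
\[
\Some_i(r_{p,o},\gamma)\ \equiv\ \bigvee\nolimits_{Y,\tau}\dia{g_{p,Y,\tau}}\theta_\tau,
\]
where $(Y,\tau)$ ranges over the pairs such that $\tau$ makes $\gamma$ true and enables a non-consuming path from $Y$ to $o$.
There are infinitely many matches if and only if there is one at or beyond every position, so
\[
\Inf_i(r_{p,o},\gamma)\ \equiv\ \bigwedge\nolimits_{Y,\tau}\bx{g_{p,Y,\tau}}\Bigl(\theta_\tau\to\bigvee\nolimits_{q\in Y}\Some_i(r_{q,o},\gamma)\Bigr),
\]
where now all pairs occur.
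Altogether, we use $2^{\bigo(n)}$ subformulas.
Each guard is obtained by state elimination from an automaton with $2^{\bigo(n)}$ states and thus has length $2^{2^{\bigo(n)}}$.
\end{proof}

\section{Fooling a Set of Regular Expressions}
\label{sec-fool}

In this section, $m$ is a sufficiently large even number, and $\R$ is a set of regular expressions of total length $S\le 2^{2^{m/3}}$, with relations $M(x)$ as in Section~\ref{sec-prel}.
We single out ten letters of $\Sigma$: the \emph{heads} $\lt{start}_0,\lt{start}_1,\lt{key},\lt{query}$, the bits $\lt{0},\lt{1}$, and the four pairs in $\Pi=\set{0,1}^2$.

\subsection{Certificates}

We start from a language that is hard for a single expression:
\[
L_m=\set{(a_1,b_1)\cdots(a_t,b_t)\in\Pi^* \mid 0^m a_1\cdots a_t=b_1\cdots b_t\,0^m}.
\]
In its words, the second track repeats the first with delay $m$.
Its hardness follows by the method of Gruber and Holzer~\cite{GH}, which we recall.

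The \emph{cycle rank} of an acyclic directed graph is $0$.
That of a strongly connected graph with an edge is one plus the least cycle rank obtained by deleting a vertex.
That of any other graph is the maximum over its strongly connected components.
Passing to a subgraph does not increase it.
We use the following two results.
\begin{itemize}
\item If a trim partial deterministic automaton has one final state and its reversal is deterministic, then the star height of its language equals the cycle rank of its graph~\cite{McN}.
\item Every regular expression for a language of star height $h$ contains at least $2^{(h-1)/3}-1$ occurrences of letters~\cite{GH}.
\end{itemize}

\begin{lemma}
\label{lem-cover}
There is a word $u\in L_m$ with $M(u)\subseteq\bigcup_{v\in\Pi^*\setminus L_m}M(v)$.
\end{lemma}

\begin{proof}
The language $L_m$ is accepted by the automaton with states $\set{0,1}^m$, with $0^m$ as initial and final state, that moves from $bx$ to $xa$ on the letter $(a,b)$.
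This automaton is trim and deterministic in both directions.

Let $m=2\ell$.
For non-empty $K\subseteq\set{0,1}^\ell$, let $D_K$ be the subgraph whose vertices and edges are the factors of length $m$ and $m+1$ of words in $K^*$.
It is strongly connected and has an edge.
Given a vertex $x$, obtain $K'$ from $K$ by removing the at most $\ell+1$ factors of $x$ of length $\ell$.
If $K'$ is non-empty, then every vertex of $D_{K'}$ has a word of $K'$ as a factor, so $D_{K'}$ is a subgraph of $D_K$ that avoids $x$.
By induction, $D_K$ has cycle rank at least $|K|/(\ell+1)$.
Hence, $L_m$ has star height at least $2^\ell/(\ell+1)$, and every expression for it has length $2^{\Omega(2^{m/2}/m)}$.

Let $F$ be the set of pairs of states that lie in no $M(v)$ with $v\in\Pi^*\setminus L_m$.
The words $u\in\Pi^*$ with $M(u)\cap F\neq\emptyset$ form a subset of $L_m$.
By Lemma~\ref{lem-paths}, this subset has an expression of length $\bigo(S^5)$, which is too short for $L_m$.
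Any $u\in L_m$ outside the subset is as required.
\end{proof}

Thus, each run on $u$ can be imitated on some word outside $L_m$.
Different runs may need different words, though.
This is unavoidable, since the complement of $L_m$ has an expression of length polynomial in $m$.

\subsection{Strongly Connected Semigroups of Relations}

The next lemma deals with all runs in one strongly connected component at once.

\begin{lemma}
\label{lem-halving}
Let $\N$ be a non-empty set of relations on a finite set $C$ whose union is a strongly connected graph.
Let $A_1,\dots,A_N$ be arbitrary relations on $C$, and let $T_j$ be the semigroup generated by $\N\cup\set{A_1,\dots,A_j}$.
If $|C|<2^{N-1}$, then there are $j\in\set{1,\dots,N}$, $f\in T_{j-1}$, and $k\ge1$ with $(fA_jf)^k=f$.
\end{lemma}

So, for some $j$, a product that uses $A_j$ equals one that does not.
The exponential threshold is essentially optimal.

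\begin{example}
Let $C=\mathbb{Z}_2^N$, let $\N$ consist of all translations, and let $A_j$ set the $j$-th coordinate to zero.
The endpoints of one run do not reveal whether $A_j$ was applied, since a translation could have had the same effect.
Nevertheless, the linear part of a product reveals exactly which of the $A_j$ it uses.
\end{example}

The first half of the proof is the classical description of groups of relations~\cite{MP}.
The second half is an analogue, for relations, of the fact that maps of minimal rank in a transformation semigroup containing a transitive group have kernel classes of equal size (see~\cite{Neumann}).

\begin{proof}[Proof of Lemma~\ref{lem-halving}]
For $j=0,\dots,N$, choose an idempotent $f_j$ in the minimal ideal of $T_j$.
For $j\ge1$, let it be a power of $f_{j-1}tf_{j-1}$ with $t$ in that ideal, so that $f_jf_{j-1}=f_j=f_{j-1}f_j$.
The set $G_j=f_jT_jf_j$ is a finite group with identity $f_j$.
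If $f_j=f_{j-1}$, then $f=f_{j-1}$ is as required, because $fA_jf\in G_j$.
So assume $f_j\ne f_{j-1}$ for all $j\geq 1$.

Call $s$ a \emph{loop} of $f_j$ if $(s,s)\in f_j$.
Two loops are equivalent if $f_j$ relates them in both directions.
Let $R_j$ contain one loop from each class.
By~\eqref{eq-loop}, every pair in $f_j$ factors through an element of $R_j$.
Consequently,
\begin{equation}
\label{eq-restrict}
\text{restriction to $R_j$ is injective and multiplicative on the relations $t$ with $t=f_jtf_j$.}
\end{equation}
We can choose $R_j\subseteq R_{j-1}$.
Indeed, for a loop $s$ of $f_j=f_jf_{j-1}f_j$, factoring the middle step through $R_{j-1}$ gives an $s'\in R_{j-1}$ with $(s,s'),(s',s)\in f_j$.

\emph{The group $G_j$ restricts to a transitive permutation group on $R_j$.}
Let $s,s'\in R_j$ be distinct.
By strong connectivity, some $t\in T_j$ contains $(s',s)$, and then so does $g=f_jtf_j\in G_j$.
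If $(s,s')\in f_j$, then $(s',s')\in gf_j=g$.
In that case all powers of $g$ contain $(s',s)$, and $f_j$ is among them, which contradicts the choice of $R_j$.
So $f_j$ restricts to the identity.
By~\eqref{eq-restrict}, the elements of $G_j$ restrict to invertible relations, that is, to permutations.
The element $g$ above shows transitivity.

\emph{We have $|R_j|\le|R_{j-1}|/2$.}
For $s\in R_j$, let
\[
\mathrm{Out}(s)=\set{p\in R_{j-1}\mid(s,p)\in f_j},\qquad
\mathrm{In}(s)=\set{p\in R_{j-1}\mid(p,s)\in f_j}.
\]
Both sets contain $s$.
For every $g\in G_{j-1}$, the relation $f_jgf_j\in G_j$ is a permutation on $R_j$.
By~\eqref{eq-restrict} for $j-1$, it relates $s$ to $s'$ if and only if $g$ maps some element of $\mathrm{Out}(s)$ into $\mathrm{In}(s')$.
Together with the transitivity of $G_{j-1}$, this has three consequences.
\begin{enumerate}
\item The Out-sets are pairwise disjoint. Otherwise, some $g$ maps a common element of two of them into an In-set, and the permutation is not injective. Symmetrically, the In-sets are pairwise disjoint.
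\item If some Out-set is a singleton, then the In-sets cover $R_{j-1}$, since its element can be mapped anywhere and must land in an In-set. Symmetrically, if some In-set is a singleton, then the Out-sets cover $R_{j-1}$.
\item If the In-sets cover $R_{j-1}$ and one of them is a singleton, then all Out-sets are singletons. Otherwise, map one of two elements of some $\mathrm{Out}(s)$ into that singleton. The other element lands in a different In-set, so $s$ has two images.
\end{enumerate}
Suppose $|R_j|>|R_{j-1}|/2$.
By the first item, some Out-set and some In-set are singletons.
By the other two, all Out-sets are singletons and they cover $R_{j-1}$.
Thus $R_j=R_{j-1}$.
Both $f_j$ and $f_{j-1}$ restrict to the identity on this set, so $f_j=f_{j-1}$ by~\eqref{eq-restrict}, contrary to our assumption.

Finally, $f_{N-1}$ is non-empty, as otherwise $f_N=f_{N-1}$.
Hence $R_{N-1}\neq\emptyset$ and $|C|\ge|R_0|\ge2^{N-1}$, a contradiction.
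\end{proof}

\subsection{Records}

An \emph{entry} consists of a head, an \emph{address} in $\set{\lt{0},\lt{1}}^m$, and a \emph{certificate} in $\Pi^*$, in this order.
It is \emph{active} if its certificate is in $L_m$.
A \emph{list} is a sequence of active key entries and arbitrary inactive entries, followed by one active query entry.
It is \emph{clean} if the address of this query differs from the addresses of all its active keys.
Without certificates, this is the membership problem commonly used in doubly-exponential lower bounds for deterministic automata~\cite{CKS,KV05}.

A \emph{record} with \emph{mark} $b\in\set{0,1}$ is an active $\lt{start}_b$ entry followed by a sequence of lists.
It is \emph{good} if all its lists are clean, and \emph{bad} otherwise.
The next lemma says that $\R$ cannot verify the absence of good records.

\begin{lemma}
\label{lem-main}
There are non-empty concatenations of records $e$, $x_0$, and $x_1$ such that, for $b\in\set{0,1}$,
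\begin{enumerate}
\item all records of $e$ are bad,
\item $x_b$ contains a good record, and all its good records have mark $b$, and
\item $M(ee)=M(e)\subseteq M(x_b)=M(ex_b)=M(x_be)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All active entries in this proof carry the certificate $u$ from Lemma~\ref{lem-cover}.
Let $\Gamma$ be the union of the relations $M(y)$ over all inactive entries $y$.
By the choice of $u$, the relations of our active entries are contained in $\Gamma$ as well.
For a strongly connected component $C$ of the graph $\Gamma$, let $M_C(x)$ be the restriction of $M(x)$ to $C$.
A path of $\Gamma$ between two states of $C$ stays in $C$.
Hence, $M_C(xy)=M_C(x)M_C(y)$ for non-empty concatenations $x,y$ of such entries.

\emph{Fooling one component.}
Let $\kappa_1,\dots,\kappa_N$ with $N=2^m$ be the active key entries for the different addresses, and let $\kappa_j'$ be the active query entry with the address of $\kappa_j$.
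We have $|C|\le2S<2^{N-1}$.
Apply Lemma~\ref{lem-halving} with $A_j=M_C(\kappa_j)$ and with $\N$ the set of all $M_C(y)$ for inactive entries $y$.
This yields $j$, $k$, and a word $g$, made of inactive entries and $\kappa_1,\dots,\kappa_{j-1}$, with $M_C(g)=M_C((g\kappa_jg)^k)$.
Then
\[
c_C=g\,\kappa_j' \qquad\text{and}\qquad d_C=(g\kappa_jg)^k\,\kappa_j'
\]
are lists with $M_C(c_C)=M_C(d_C)$.
The first is clean and the second is not.

\emph{Fooling all components.}
Let $y_b$ be a record with mark $b$ whose lists are the $c_C$ for all components $C$.
It is good.
Replacing the list $c_C$ by $d_C$ gives a bad record $y_{b,C}$ with $M_C(y_{b,C})=M_C(y_b)$.
Consider the semigroup generated by the relations of all bad records built from our entries.
Let $e$ be a non-empty concatenation of such records for which $M(e)$ is an idempotent in the minimal ideal of this semigroup.
The relations $M(ey_{b,C}e)$ lie in a finite group with identity $M(e)$.
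Let $h$ be the order of this group, and define $x_b=(ey_be)^h$.
For every component $C$,
\[
M_C(x_b)=M_C\bigl((ey_{b,C}e)^h\bigr)=M_C(e).
\]

All claims except the inclusion are now immediate.
For the inclusion, let $(p,q)\in M(e)$, and take $s$ as in~\eqref{eq-loop}.
The pair $(s,s)$ lies within one component, so $(s,s)\in M(x_b)$.
Thus, $(p,q)\in M(ex_be)=M(x_b)$.
\end{proof}

\section{Lower Bounds}
\label{sec-lower}

Good records are easy to recognize in LTL.
Let $\fm{head}$ and $\fm{one}$ hold at heads and at the bit $\lt{1}$, respectively.
Let $\fm{fst}$ and $\fm{snd}$ hold at the letters of $\Pi$ whose first, respectively second, component is $1$.
Define
\[
\fm{active}=\fm{head}\wedge\X\bigl((\fm{fst}\leftrightarrow\X^m\fm{snd})\U\fm{head}\bigr).
\]
On an infinite concatenation of entries, this formula holds exactly at the heads of active entries.
Indeed, along the address and the certificate, $\fm{fst}$ spells $0^ma_1\cdots a_t$ and $\X^m\fm{snd}$ spells $b_1\cdots b_t0^m$.
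Let $\fm{Start}_b$, $\fm{Key}$, and $\fm{Query}$ be the conjunctions of $\fm{active}$ with the respective heads, and define
\begin{align*}
\fm{hit}&=\fm{Key}\wedge\bigwedge_{i=1}^m\Bigl(\X^i\fm{one}\leftrightarrow\bigl(\neg\fm{Query}\U(\fm{Query}\wedge\X^i\fm{one})\bigr)\Bigr),\\
\fm{good}_b&=\fm{Start}_b\wedge\X\bigl(\neg\fm{hit}\U(\fm{Start}_0\vee\fm{Start}_1)\bigr).
\end{align*}
On an infinite concatenation of records, $\fm{good}_b$ holds exactly at the first positions of the good records with mark $b$.
These formulas have size $\bigo(m)$.
Even without sharing, their length is only $\bigo(m^2)$.

\subsection{From LTL to Test-Free LDL}

The LTL formula $\varphi_m=\neg\fm{good}_1\U\fm{good}_0$ has size $\bigo(m)$.
It says that there is a good record and that the first one has mark $0$.

\begin{theorem}
\label{thm-ltl}
Let $m$ be even and sufficiently large.
If $\varphi_m$ is equivalent to a test-free LDL formula $\chi$, or captures $(\chi,\beta)$ for a test-free rLDL formula $\chi$, then the distinct guards of $\chi$ have total length greater than $2^{2^{m/3}}$.
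\end{theorem}

With Lemma~\ref{lem-main} at hand, the proof resembles the argument that until cannot be expressed by next and eventually (see~\cite{EW}).

\begin{proof}
It suffices to treat rLDL.
Suppose that the set $\R$ of guards of $\chi$ has total length at most $2^{2^{m/3}}$, and take $e,x_0,x_1$ from Lemma~\ref{lem-main}.
Let $D$ be the nesting depth of modalities in $\chi$, let $k=2D+1$, and define
\[
w_b=(x_b\,e^k\,x_{1-b}\,e^k)^\omega,\qquad\text{so that}\qquad w_{1-b}=x_{1-b}\,e^k\,w_b.
\]
The trace $e^kw_0$ satisfies $\varphi_m$ and $e^kw_1$ does not.
We obtain a contradiction from the following claim: if $\psi$ is a subformula of $\chi$ of modal depth at most $d$, and $y$ is a suffix of $e^k$ with $|y|>2d|e|$, then $V(yw_0,\psi)=V(yw_1,\psi)$.

We argue by induction on $\psi$.
Propositions and Boolean connectives are immediate, so let $\psi$ be modal with guard $r$ and argument $\theta$.
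Write $y=y'ey''$ with $|y'|<|e|$ and $y''\in e^*$.
For each $b$, we map the $r$-matches of $yw_b$ injectively to $r$-matches of $yw_{1-b}$, preserving the value of $\theta$.

A match $j\le|y'e|$ is mapped to itself.
More than $2(d-1)|e|$ letters of $y$ remain, so the induction hypothesis applies.
For the later matches, write $e^k=e^{k'}y''$.
Then
\[
yw_b=y'\cdot e\cdot y''w_b\qquad\text{and}\qquad yw_{1-b}=y'\cdot\bigl(e\,y''x_{1-b}\,e^{k'}\bigr)\cdot y''w_b.
\]
The word in parentheses has the relation $M(x_{1-b})\supseteq M(e)$.
So a match $j>|y'e|$ can be mapped to the match $j+|x_{1-b}e^k|$, at which the same suffix begins.

There are such injections in both directions.
Thus, for every truth value, the two traces have equally many matches at which $\theta$ takes this value.
These numbers, finite or infinite, determine the value of $\psi$.
\end{proof}

Together with Theorem~\ref{thm-upper} and the linear embeddings of Section~\ref{sec-prel}, this determines the blow-up.

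\begin{corollary}
\label{cor-tight}
For each of LTL, LDL, and rLDL, translating formulas of size $n$ into test-free LDL takes size $2^{2^{\Theta(n)}}$ in the worst case.
\end{corollary}

\subsection{From LDL to First-Order Logic over Regular Expressions}

One might suspect that Theorem~\ref{thm-ltl} only reflects the lack of an until operator in test-free LDL.
We now show that the gap persists for a much stronger target.

The logic $\FO(\R)$ is first-order logic over the positions of a word, with the atomic formulas $i<j$, $p(i)$ for $p\in P$, and $r(i,j)$ for $r\in\R$.
The last one says that $i\le j$ and that $w[i,j)$ matches $r$.
A finite word $w$ has the positions $0,\dots,|w|$, and no proposition holds at the last one.
This logic subsumes test-free LDL with guards from $\R$, even when extended by all future and past operators of LTL.
It is closely related to the star-free closure of a class of languages~\cite{PZ}.

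Define $\fm{switch}=\fm{good}_0\wedge\X(\neg\fm{good}_0\U\fm{good}_1)$ and
\[
\psi_m=\dia{(g\conc g)^*}\bx{\ttrue^*}\neg\fm{switch},
\qquad\text{where}\qquad
g=\bigl((\neg\fm{switch})?\conc\ttrue\bigr)^*\conc\fm{switch}?\conc\ttrue.
\]
This LDL formula has size $\bigo(m)$.
It says that the sequence of marks of the good records changes from $0$ to $1$ a finite and even number of times.

\begin{theorem}
\label{thm-fo}
Let $m$ be even and sufficiently large.
If a sentence of $\FO(\R)$ is equivalent to $\psi_m$, then $\R$ has total length greater than $2^{2^{m/3}}$.
\end{theorem}

\begin{proof}
Otherwise, take $e,x_0,x_1$ from Lemma~\ref{lem-main} and let $z=x_0x_1$.
The trace $z^ke^\omega$ satisfies $\psi_m$ if and only if $k$ is even.
We have $M(e)=M(ee)\subseteq M(z)$, and hence $M(z^k)=M(z^ke)\subseteq M(z^{k+1})$ for all $k\ge1$.
So there is a $t$ such that $M(z^k)$ is the same for all $k\ge t$.
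It remains to show the following, for every finite or infinite word $w$:
\begin{equation}
\label{eq-fo}
\text{each sentence of $\FO(\R)$ has the same value on $z^kw$ and $z^{k+1}w$ for all large $k$.}
\end{equation}

We use the Ehrenfeucht--Fra\"iss\'e game whose number of rounds is the quantifier depth of the sentence.
Regard each copy of $z$ as a block, and $w$ as one last block.
At the start, the first blocks are matched with each other, and so are the last blocks.
Duplicator answers every position by the position with the same offset in a matching block.
She selects blocks by the usual strategy for long linear orders: she preserves their order, and with $j$ rounds to go, corresponding distances between matched blocks are equal or both at least $2^j(t+1)$.
At the end, corresponding infixes are equal or have the forms $yz^iy'$ and $yz^{i'}y'$ with $i,i'\ge t$.
They have the same relation, so all atomic formulas are preserved.
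\end{proof}

Finally, we return to the conversion of automata into expressions.
A \emph{star-free expression over $\R$} is built from members of $\R$ by union, intersection, complement, and concatenation.
An extended regular expression has this form whenever none of its complements and intersections lies in the scope of a star.

\begin{corollary}
\label{cor-dfa}
For every sufficiently large even $m$, there is a deterministic finite automaton over $\Sigma$ with $2^{\bigo(m)}$ states and the following property.
If its language is defined by a sentence of $\FO(\R)$ or by a star-free expression over $\R$, then $\R$ has total length greater than $2^{2^{m/3}}$.
\end{corollary}

\begin{proof}
The automaton reads the reversal of a concatenation of records.
It checks certificates with the reversed automaton for $L_m$.
It also stores the address of the current entry, the address of the last active query read, whether the current record is bad, and the mark of the last good record read.
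With one more bit, it accepts if and only if the marks of the good records, in the original order, change from $0$ to $1$ an even number of times.
This takes $\bigo(m)$ bits.
Its behavior on other inputs is irrelevant.

A star-free expression over $\R$ translates into $\FO(\R)$ by quantifying over the split position of each concatenation.
Mirroring a sentence and its regular expressions does not change their lengths.
So a definition with shorter expressions would give a sentence that accepts $z^k$ exactly for even $k$, where $z$ is constructed for the mirrored expressions.
This contradicts~\eqref{eq-fo}.
\end{proof}

\section{Conclusion}

We have shown that eliminating tests from LDL and rLDL costs exactly two exponentials, while eliminating robustness is polynomial when subformulas are shared.
The lower bound for LDL holds against any first-order logic built on top of plain regular expressions.
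In this sense, the succinctness of LDL comes from evaluating formulas inside a star.

Our proof needs the guards to be plain regular expressions, both in Lemma~\ref{lem-cover} and for the bound on the number of states in Lemma~\ref{lem-main}.
It does not cover intersection under a star, which the Property Specification Language permits.
We leave open the cost of translating LDL into such logics.
We also leave open whether the bound $2^{n^{\Omega(1)}}$ for automata with $n$ states in Corollary~\ref{cor-dfa} can be raised to $2^{\Omega(n)}$.

\end{document}
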